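\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{prop}[defn]{Proposition}

\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\hI}{\widehat{\mathcal{I}}}
\newcommand{\hJ}{\widehat{\mathcal{J}}}
\newcommand{\CN}{\mathsf{N}_{\mathsf{C}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ALCP}{\mathcal{ALC}(\PP)}
\newcommand{\FOLP}{\mathsf{FO}(\PP)}
\newcommand{\bind}[3]{#1\PP\lceil #2:#3\rceil}
\newcommand{\ev}{\mathrm{E}}

\title{A Short Proof of the Modal Characterization Theorem\\
for Probabilistic Fuzzy Description Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

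\begin{document}
\maketitle

\begin{abstract}
Probabilistic fuzzy description logic reads \emph{probably} as
expectation over a discrete distribution of successors, and uses
Zadeh connectives with constant shifts. Wild, Schr\"oder, Pattinson
and K\"onig proved that a rank-$n$ formula of the matching first-order
logic that is non-expansive for behavioural distance can be uniformly
approximated by concepts of rank at most~$3^n$. We give a short proof
whose only external ingredient is the duality theorem of finite linear
programming. Its main step splits each state into many copies in order
to eliminate equality, which makes Ehrenfeucht-Fra\"iss\'e games and
Gaifman locality unnecessary. The proof lowers the rank bound
from~$3^n$ to the optimal value~$n$, and it also works over finite
models. An example shows that approximation cannot be replaced by exact
definability.
\end{abstract}

\section{Introduction}

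A statement such as `the patient probably has an infection' can be
given a degree of truth without fixing a probability threshold: one
takes the expected truth value of the assertion under `probably'.
The description logic $\ALCP$ is built around this operator. It sits
inside a first-order logic $\FOLP$, and its concepts are
\emph{bisimulation-invariant} in the quantitative sense that their
values at two states differ by at most the behavioural distance of
these states. Wild, Schr\"oder, Pattinson and
K\"onig~\cite{WSPK19,WSPK18b} proved a converse in the style of van
Benthem's theorem~\cite{Benthem76}: a bisimulation-invariant
$\FOLP$-formula of rank at most~$n$ is a uniform limit of concepts of
rank at most~$3^n$.

Their proof has two parts. The model-theoretic part shows that an
invariant formula is local, using a probabilistic
Ehrenfeucht-Fra\"iss\'e game on Gaifman neighbourhoods, and then
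unravels models into trees. The analytic part identifies four
finite-depth distances and proves a density theorem. It uses
Kantorovich-Rubinstein duality on separable spaces and versions of the
Arzel\`a-Ascoli and Stone-Weierstra\ss{} theorems, followed by a final
coalgebra to make the approximation uniform.

We replace the first part by two structural inductions. Split every
state into~$N$ equally likely copies. This preserves behaviour, but a
random successor now equals a given state with probability at
most~$1/N$. Letting $N\to\infty$, we find that \emph{an invariant
formula can be written without equality, at no cost in rank}. Without
equality, a formula cannot test whether a quantified state is a
successor of another state. Within a fixed model, it therefore follows
at most~$n$ transitions from its argument.

We replace the second part by one explicit max-min formula. Together
with finite linear programming duality, this formula yields a winning
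strategy in the bisimulation game. Applied once more, it yields the
approximating concept. It is drawn from a finite set of concepts fixed
in advance, so uniformity across models requires no further argument.

The result is that \emph{every bisimulation-invariant formula of rank
at most~$n$ is a uniform limit of concepts of rank at most~$n$}. All
constructions preserve finiteness, so the same holds over finite
models, a case left open in~\cite{WSPK19}. We also answer the question
raised there of whether approximation can be avoided: it cannot. All
proofs are given in full, and no lemma of~\cite{WSPK19} is assumed.

\paragraph{Related Work}
The proof in~\cite{WSPK19} extends the treatment of relational fuzzy
modal logic in~\cite{WSPK18a}, which in turn follows Otto's
proof~\cite{Otto04} of the theorems of van Benthem and
Rosen~\cite{Rosen97}. The only other route to the probabilistic theorem
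that we know is its coalgebraic generalization by Wild and
Schr\"oder~\cite{WS21}, which is also based on locality and covers
system types that we do not treat.

Several of our ingredients have precedents. Duplication of elements
is basic in the model theory of equality-free logic~\cite{CDJ96}.
Duplication of successors underlies the Janin-Walukiewicz
theorem~\cite{JW96}; Venema~\cite{Venema14} makes explicit the role
that elimination of equality plays there. Our collision estimate is
the usual comparison of sampling with and without replacement, as used
for graph limits~\cite{LS06}. We are not aware of an earlier
application of these ideas to $\FOLP$.

Section~\ref{sec:approx} is a finite and explicit reworking of the
known method of combining transport duality with lattice
approximation~\cite{BW05,BW06,WSPK19}; see~\cite{FGHNSW23} for a
general account of such density arguments. The max-min formula is a
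rounded form of McShane's extension formula~\cite{McShane34}, and it
plays the role of the normal forms of classical modal
logic~\cite{Fine75}.

\section{Probabilistic Fuzzy Logics}\label{sec:logics}

The definitions in this section and the next are those
of~\cite{WSPK19}. As there, the set $\CN$ of atomic concepts is finite,
and the technical development uses one role~$r$ (see
Remark~\ref{rem:roles} for several roles). \emph{Concepts} of $\ALCP$
and \emph{formulae} of $\FOLP$ are given by
\begin{align*}
C,D&::=q\mid A\mid C\ominus q\mid\neg C\mid C\sqcap D\mid\PP C,\\
\phi,\psi&::=q\mid A(x)\mid x=y\mid\phi\ominus q\mid\neg\phi\mid
\phi\sqcap\psi\mid\exists x.\,\phi\mid\bind{x}{y}{\phi},
\end{align*}
with $q\in\mathbb{Q}\cap[0,1]$ and $A\in\CN$. The last construct
binds~$y$ and leaves~$x$ free. Constants and equations have
\emph{rank}~$0$, and $A$ and $A(x)$ have rank~$1$. Propositional
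connectives take the maximum rank of their arguments, and $\exists$
and~$\PP$ add~$1$.

A \emph{model} $\CI$ has a set $\Delta^\CI$ of \emph{states}, a map
$A^\CI\colon\Delta^\CI\to[0,1]$ for each $A\in\CN$, and, for each
state~$a$, a map $r_a\colon\Delta^\CI\to[0,1]$ whose values sum to~$0$
or~$1$. If the sum is~$0$, then~$a$ is \emph{blocking}. We write
$\ev_\alpha(f)=\sum_b\alpha(b)f(b)$.

Truth values lie in $[0,1]$. Constants denote themselves, and~$A$
denotes~$A^\CI$. The connectives are interpreted by
$t\ominus q=\max(t-q,0)$, $\neg t=1-t$ and $s\sqcap t=\min(s,t)$; the
dual~$\sqcup$ of~$\sqcap$ is maximum. An equation has value~$1$ if it
holds and~$0$ otherwise. Finally,
\begin{align*}
(\PP C)^\CI(a)&=\ev_{r_a}(C^\CI),\\
(\exists y.\,\psi)^\CI(\bar a)&=\textstyle\sup_b\psi^\CI(\bar a,b),\\
(\bind{x_i}{y}{\psi})^\CI(\bar a)&=\textstyle\sum_b
r_{a_i}(b)\,\psi^\CI(\bar a,b).
\end{align*}
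A state always comes with its model, so we often drop the superscript.
Every concept translates into a formula of the same rank and meaning,
by replacing $\PP$ with $\bind{x}{y}{\cdot}$.

\section{Behavioural Distance and Games}\label{sec:games}

We need just one distance, the one used in the statement of the
theorem. A \emph{coupling} of discrete probability distributions
$\alpha$ on~$X$ and $\beta$ on~$Y$ is a distribution on $X\times Y$
with marginals $\alpha$ and~$\beta$.

\begin{defn}[Bisimulation game]
Spoiler and Duplicator play on configurations $(a,b,\epsilon)$, where
$a\in\Delta^\CI$, $b\in\Delta^\CJ$ and $\epsilon\in[0,1]$. The first
applicable rule below is used.
\begin{enumerate}
\item If $\epsilon=1$, Duplicator wins.
\item If $|A(a)-A(b)|>\epsilon$ for some $A\in\CN$, or if exactly one
of $a,b$ is blocking, Spoiler wins.
\item If both states are blocking, Duplicator wins.
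\item Duplicator chooses a coupling $\mu$ of $r_a$ and $r_b$ and a map
$\epsilon'\colon\Delta^\CI\times\Delta^\CJ\to[0,1]$ with
$\ev_\mu(\epsilon')\le\epsilon$. Spoiler chooses $(a',b')$ with
$\mu(a',b')>0$, and play continues from $(a',b',\epsilon'(a',b'))$.
\end{enumerate}
Infinite plays are won by Duplicator. The \emph{behavioural distance}
$d^G(a,b)$ is the infimum of all~$\epsilon$ for which she has a winning
strategy from $(a,b,\epsilon)$. A formula $\phi(x)$ is
\emph{bisimulation-invariant} if $|\phi(a)-\phi(b)|\le d^G(a,b)$ for
all states $a,b$ of all models.
\end{defn}

\noindent A \emph{bounded morphism} $h\colon\CI\to\CJ$ is a map on
states that preserves the values of atomic concepts and satisfies
$r_{h(a)}(b')=\sum_{h(a')=b'}r_a(a')$ for all $a,b'$. The following
observation is also made in~\cite{WSPK19}, with the same proof.

\begin{lem}\label{lem:morphism}
If $\phi(x)$ is bisimulation-invariant and $h\colon\CI\to\CJ$ is a
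bounded morphism, then $\phi^\CI(a)=\phi^\CJ(h(a))$ for all~$a$.
\end{lem}
\begin{proof}
Rule~2 never applies to a configuration $(a,h(a),0)$. Duplicator stays
within such configurations by playing $\mu(a',h(a'))=r_a(a')$ and
$\epsilon'=0$. Hence $d^G(a,h(a))=0$.
\end{proof}

\noindent Since $n\le3^n$, the main theorem of~\cite{WSPK19} is
contained in the following statement, proved in
Section~\ref{sec:main}.

\begin{thm}[Modal characterization]\label{thm:main}
Let $\phi(x)$ be a bisimulation-invariant $\FOLP$-formula of rank at
most~$n$. For every $\epsilon>0$ there is an $\ALCP$-concept~$D$ of
rank at most~$n$ such that
\[
|\phi^\CI(a)-D^\CI(a)|\le\epsilon
\qquad\text{for all models $\CI$ and all $a\in\Delta^\CI$.}
\]
The same holds with both the hypothesis and the conclusion restricted
to finite models.
\end{thm}

\section{Modal Approximation by Normal Forms}\label{sec:approx}

Fix $n\ge0$ and $\delta=1/M$ for an integer $M\ge2$. Let $Q$ be the
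finite set of integer multiples of~$\delta$ in $[-1,1]$. For $q\in Q$,
let $C\oplus q$ abbreviate $C\ominus(-q)$ if $q\le0$, and
$\neg((\neg C)\ominus q)$ otherwise. Its value at~$a$ is $C(a)+q$,
truncated to $[0,1]$.

\begin{defn}
The sets $T_k$ of \emph{tests} and $L_k$ of \emph{normal forms} are
defined by $T_0=\{0\}$ and
\begin{align*}
L_k&=\Bigl\{\,\bigsqcup_{\sigma\in\Sigma}\ \bigsqcap_{C\in T_k}
\bigl(C\oplus\sigma(C)\bigr)\Bigm|
\emptyset\ne\Sigma\subseteq Q^{T_k}\Bigr\},\\
T_{k+1}&=\{A,\neg A\mid A\in\CN\}\cup\{\PP1,\neg\PP1\}
\cup\{\PP D\mid D\in L_k\}.
\end{align*}
For states $a,b$, possibly of different models, put
\[
d_k(a,b)=\max_{C\in T_k}\bigl(C(a)-C(b)\bigr).
\]
\end{defn}

\noindent Both $T_k$ and $L_k$ are finite sets of concepts of rank at
most~$k$. The values of~$d_k$ lie in $[0,1]$, because $d_0=0$ and
$T_{k+1}$ contains a concept together with its negation. No metric
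axioms are needed for~$d_k$.

\begin{lem}[Interpolation]\label{lem:interpolation}
Let $X,Y$ be non-empty classes of states, let $\eta\ge0$, and let
$f\colon X\to[0,1]$ and $g\colon Y\to[0,1]$ satisfy
\[
f(a)-g(b)\le d_k(a,b)+\eta\qquad(a\in X,\ b\in Y).
\]
Then some $D\in L_k$ satisfies $D\ge f-\delta$ on~$X$ and
$D\le g+\eta$ on~$Y$.
\end{lem}
\begin{proof}
For $a\in X$ and $C\in T_k$, let $\sigma_a(C)\in Q$ be $f(a)-C(a)$
rounded down to a multiple of~$\delta$. Let~$D$ be the normal form
given by the subset $\{\sigma_a\mid a\in X\}$ of the finite set
$Q^{T_k}$. Truncation commutes with maxima and minima, so $D(b)$ is
the truncation to $[0,1]$ of
\[
F(b)=\max_{a\in X}\,\min_{C\in T_k}\bigl(C(b)+\sigma_a(C)\bigr).
\]
For $b\in X$, taking $a=b$ gives $F(b)\ge f(b)-\delta$. For $b\in Y$
and every $a\in X$, the inner minimum is at most
$f(a)-d_k(a,b)\le g(b)+\eta$, so $F(b)\le g(b)+\eta$. Both bounds
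survive truncation, since $f-\delta\le1$ and $g+\eta\ge0$.
\end{proof}

\noindent The one result that we import is linear programming
duality~\cite[Chapter~7]{Schrijver86}, for the finite transportation
problem. It says that, for probability distributions $\alpha,\beta$ on
finite sets $X,Y$ and a cost function $c\colon X\times Y\to[0,1]$,
there are a coupling~$\nu$ of $\alpha,\beta$ and real functions~$f$
on~$X$ and~$g$ on~$Y$ with
\begin{equation}\label{eq:duality}
f(a)-g(b)\le c(a,b)\ \text{ for all $a,b$},\qquad
\ev_\nu(c)\le\ev_\alpha(f)-\ev_\beta(g).
\end{equation}
We may take $f$ and $g$ to be $[0,1]$-valued. Indeed, add a common
constant so that $\min g=0$, which forces $f\le1$. Then replace~$f$ by
$\max(f,0)$ and~$g$ by $\min(g,1)$. Each step
preserves~\eqref{eq:duality}.

We next show that $d_k$ bounds behavioural distance, up to a small
error, once all behaviour is cut off after~$k$ steps.

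\begin{defn}
The \emph{clocked model} $\hI$ has the states $(a,t)$ with
$a\in\Delta^\CI$ and $t\in\{0,\dots,n,\infty\}$. Each state $(a,0)$ is
blocking and gives all atomic concepts the value~$0$. For $t>0$ we put
\[
A(a,t)=A(a),\qquad r_{(a,t)}(b,t-1)=r_a(b),
\]
where $\infty-1=\infty$. All other transitions have probability~$0$.
\end{defn}

\begin{lem}\label{lem:strategy}
Let $k\le n$ and $e_k=\min(1,d_k+3k\delta)$. For all $a\in\Delta^\CI$
and $b\in\Delta^\CJ$, Duplicator wins the game on $\hI,\hJ$ from
$((a,k),(b,k),e_k(a,b))$.
\end{lem}
\begin{proof}
We use induction on~$k$. For $k=0$, both states are blocking and agree
on atomic concepts.

For the step to $k+1$, we may assume $e_{k+1}(a,b)<1$. The tests
$A,\neg A$ give $|A(a)-A(b)|\le e_{k+1}(a,b)$. The tests
$\PP1,\neg\PP1$ show that $a$ is blocking iff~$b$ is. So Rule~2 does
not apply, and we may assume that neither state is blocking.

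Condition $r_a$ on a finite set~$X$ of mass at least $1-\delta$ to get
a distribution~$\alpha$ with $(1-\delta)\alpha\le r_a$. Obtain $Y$
and~$\beta$ from~$r_b$ in the same way. Then
\begin{equation}\label{eq:split}
r_a=(1-\delta)\alpha+\delta\alpha',\qquad
r_b=(1-\delta)\beta+\delta\beta'
\end{equation}
for some probability distributions $\alpha',\beta'$.
Apply~\eqref{eq:duality} to $\alpha,\beta$ with cost~$d_k$, and apply
Lemma~\ref{lem:interpolation} with $\eta=0$ to the resulting $f,g$.
This gives a coupling~$\nu$ of $\alpha,\beta$ and a concept $D\in L_k$
with
\[
\ev_\nu(d_k)\le\ev_\alpha(D)-\ev_\beta(D)+\delta.
\]
Let $\mu=(1-\delta)\nu+\delta(\alpha'\otimes\beta')$, where $\otimes$
is the product of distributions. By~\eqref{eq:split}, $\mu$ is a
coupling of $r_a$ and~$r_b$, and
\begin{align*}
\ev_\mu(d_k)
&\le(1-\delta)\bigl(\ev_\alpha(D)-\ev_\beta(D)\bigr)+2\delta
&&\text{as $d_k\le1$}\\
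&\le(\PP D)(a)-(\PP D)(b)+3\delta
&&\text{by~\eqref{eq:split}, as $0\le D\le1$}\\
&\le d_{k+1}(a,b)+3\delta
&&\text{as $\PP D\in T_{k+1}$.}
\end{align*}
Hence $\ev_\mu(e_k)\le d_{k+1}(a,b)+3(k+1)\delta=e_{k+1}(a,b)$.
Duplicator can therefore play $\mu$ and $\epsilon'=e_k$ on the pairs
$((a',k),(b',k))$, both extended by~$0$ to all other pairs. By
induction, she wins after every reply of Spoiler.
\end{proof}

\section{Elimination of Equality}\label{sec:equality}

We now turn to first-order formulae, and show that invariant ones have
no need of equality.

\begin{defn}
For $N\ge1$, the \emph{$N$-fold splitting} $\CI_N$ of~$\CI$ has the
set of states $\Delta^\CI\times\{1,\dots,N\}$, with
\[
A(a,i)=A(a),\qquad r_{(a,i)}(b,j)=r_a(b)/N.
\]
\end{defn}

\noindent The projection $h\colon\CI_N\to\CI$ is a bounded morphism,
and each transition of~$\CI_N$ has probability at most $1/N$.

\begin{lem}\label{lem:equality}
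Let $\phi$ be a formula whose free variables are among the distinct
variables $x_1,\dots,x_m$. There are a constant~$c$ and an
equality-free formula $\phi^\circ(x_1,\dots,x_m)$, of rank at most that
of~$\phi$, such that
\[
\bigl|\phi^{\CI_N}(\bar u)-(\phi^\circ)^\CI(h\bar u)\bigr|\le c/N
\]
for all $\CI$, all $N$, and all tuples $\bar u=(u_1,\dots,u_m)$ of
pairwise distinct states of~$\CI_N$.
\end{lem}
\begin{proof}
We use induction on the size of~$\phi$, for all lists of variables at
once. Bound variables are renamed to differ from the~$x_i$.

Constants and formulae $A(x_i)$ are left unchanged. An equation
$x_i=x_j$ becomes~$1$ if $i=j$ and~$0$ otherwise. In these cases $c=0$.
The translation commutes with the propositional connectives. These are
non-expansive, so the largest constant of the arguments suffices.

For $\phi=\bind{x_i}{y}{\psi}$, put
$\phi^\circ=\bind{x_i}{y}{\psi^\circ}$. Since~$h$ is a bounded
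morphism, the values to be compared are
\[
\sum_w r_{u_i}(w)\,\psi^{\CI_N}(\bar u,w)
\qquad\text{and}\qquad
\sum_w r_{u_i}(w)\,(\psi^\circ)^\CI(h\bar u,hw).
\]
The states $w\in\{u_1,\dots,u_m\}$ have total weight at most $m/N$.
For all other~$w$, the inductive hypothesis applies to $(\bar u,w)$.
So we can take~$c$ to be~$m$ plus the constant for~$\psi$.

For $\phi=\exists y.\,\psi$, let $\psi_i$ be~$\psi$ with~$x_i$
substituted for~$y$. It has the same size and rank as~$\psi$. Put
\[
\phi^\circ=(\exists y.\,\psi^\circ)\sqcup\psi_1^\circ\sqcup\dots
\sqcup\psi_m^\circ,
\]
and let~$c$ be the maximum of~$m$ and the constants for
$\psi,\psi_1,\dots,\psi_m$. If $N\le m$, the bound is trivial. If
$N>m$, then~$h$ maps the states outside~$\bar u$ onto $\Delta^\CI$.
The supremum of $\psi^{\CI_N}(\bar u,w)$ over these states~$w$ is
therefore within $c/N$ of $(\exists y.\,\psi^\circ)^\CI(h\bar u)$.
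Each remaining witness $w=u_i$ contributes $\psi_i^{\CI_N}(\bar u)$,
which is within $c/N$ of $(\psi_i^\circ)^\CI(h\bar u)$. Taking the
maximum gives the bound.
\end{proof}

\begin{cor}\label{cor:equality}
A bisimulation-invariant formula $\phi(x)$ is equivalent to the
equality-free formula $\phi^\circ(x)$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:morphism}, $\phi^\CI(a)=\phi^{\CI_N}((a,1))$ for
every~$N$. By Lemma~\ref{lem:equality}, the right-hand side tends to
$(\phi^\circ)^\CI(a)$ as $N\to\infty$.
\end{proof}

\section{Proof of the Main Result}\label{sec:main}

It remains to see that an equality-free formula cannot read a clock
beyond its own rank. For states of~$\hI$, write $(a,s)\approx_k(b,t)$
if $a=b$ and $\min(s,k)=\min(t,k)$.

\begin{lem}\label{lem:clock}
Let $\phi$ be equality-free and of rank at most~$k$. If
$u_i\approx_k v_i$ for all~$i$, then
$\phi^{\hI}(\bar u)=\phi^{\hI}(\bar v)$.
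\end{lem}
\begin{proof}
We use induction on~$\phi$, for all~$k$ at once. Constants and
propositional connectives are immediate. In the other cases $k\ge1$,
so the clocks of $u_i$ and~$v_i$ are both zero or both positive. This
settles $A(x_i)$.

For $\exists y.\,\psi$, use the same witness on both sides. We have
$u_i\approx_{k-1}v_i$ and $w\approx_{k-1}w$, so
$\psi(\bar u,w)=\psi(\bar v,w)$ for every~$w$.

For $\bind{x_i}{y}{\psi}$, let $u_i=(a,s)$ and $v_i=(a,t)$. If
$s=t=0$, both values are~$0$. Otherwise they are
\[
\sum_b r_a(b)\,\psi(\bar u,(b,s-1))
\qquad\text{and}\qquad
\sum_b r_a(b)\,\psi(\bar v,(b,t-1)).
\]
These agree term by term, since $(b,s-1)\approx_{k-1}(b,t-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\delta$ in Section~\ref{sec:approx} so that
$(3n+1)\delta\le\epsilon$. For every state~$a$ of a model~$\CI$,
\[
\phi^\CI(a)=\phi^{\hI}((a,\infty))=\phi^{\hI}((a,n)).
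\]
The first equality is Lemma~\ref{lem:morphism} for the bounded morphism
$a\mapsto(a,\infty)$. The second follows from
Corollary~\ref{cor:equality} and Lemma~\ref{lem:clock}. For any states
$a,b$ of any two models, invariance and Lemma~\ref{lem:strategy} now
give
\[
\phi(a)-\phi(b)\le d^G((a,n),(b,n))\le d_n(a,b)+3n\delta.
\]
Apply Lemma~\ref{lem:interpolation} with $X=Y$ the class of all states,
$f=g=\phi$ and $\eta=3n\delta$. It yields $D\in L_n$ with
$\phi-\delta\le D\le\phi+3n\delta$ everywhere, as required.

If $\CI$ is finite, then so are $\CI_N$ and~$\hI$, and we have used no
other construction on models. The entire argument can thus be read
within the class of finite models.
\end{proof}

\begin{rem}\label{rem:roles}
With finitely many roles, Spoiler names a role at the start of each
round, and the rules on blocking and couplings refer to that role.
Include the tests $\PP r.1$, $\neg\PP r.1$ and $\PP r.D$ for every
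role~$r$, and split and clock all roles alike. The inductive step of
Lemma~\ref{lem:strategy} is then carried out for the role that Spoiler
names, and the other proofs are unchanged.
\end{rem}

\noindent The proof of the theorem is complete. We add that its
conclusion is sharp in two respects.

\begin{prop}\label{prop:sharp}
The following hold both over all models and over finite models.
\begin{enumerate}
\item For each $n\ge1$, some bisimulation-invariant formula of rank~$n$
has uniform distance at least $1/2$ from every concept of rank less
than~$n$.
\item Some bisimulation-invariant formula is not equivalent to any
concept.
\end{enumerate}
\end{prop}
\begin{proof}
We first recall why concepts are invariant. If Duplicator wins from
$(a,b,\epsilon)$, then $|C(a)-C(b)|\le\epsilon$ by induction on~$C$.
The only case that is not immediate is $\PP C$ under Rule~4, where her
winning move gives
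\[
|(\PP C)(a)-(\PP C)(b)|\le\sum_{a',b'}\mu(a',b')\,|C(a')-C(b')|
\le\ev_\mu(\epsilon')\le\epsilon.
\]

(1) Take the translation of $\PP^n1$. Consider the path
$n\to n-1\to\dots\to0$, with transitions of probability~$1$, state~$0$
blocking, and all atomic values~$0$. By induction, a concept of rank at
most~$k$ has the same value at all states $t\ge k$. So concepts of rank
less than~$n$ agree at $n$ and $n-1$, whereas $\PP^n1$ takes the
values~$1$ and~$0$ there.

(2) Let $B(y)=\bind{y}{w}{1}$, which says that~$y$ is not blocking,
and put
\[
\phi(x)=\bind{x}{y}{\bind{x}{z}{B(y)\sqcap\neg B(z)}}.
\]
Then $\phi(a)=p(1-p)$ for $p=(\PP\PP1)(a)$. The map $p\mapsto p(1-p)$
is non-expansive on $[0,1]$, so~$\phi$ is invariant. Now consider the
three-state model, with all atomic values~$0$, whose root moves with
probability~$p$ to an absorbing state and with probability $1-p$ to a
blocking state. The values of a concept~$C$ at these two successors do
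not depend on~$p$, so the value of $\PP C$ at the root is affine
in~$p$. By induction, the value of any concept at the root is piecewise
affine in~$p$, with finitely many pieces. The function $p(1-p)$ is not
of this form.
\end{proof}

\section{Conclusions}

The modal characterization of $\ALCP$ follows from two model
constructions, splitting and clocking, together with one interpolation
formula and finite transport duality. The argument gives the optimal
rank bound and applies to finite models. It also explains why the
exponential bound of the classical theorem~\cite{Otto04} disappears.
In a Kripke model, an edge remains fully visible to first-order logic
after its target is duplicated, so quantifiers can repeatedly bisect a
long path. A probabilistic edge loses weight under duplication, and in
the limit no fixed formula detects it.

This feature also limits the method. We make no claim about relational
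fuzzy modal logic or about the general coalgebraic theorem
of~\cite{WS21}. Nor do we address the characterization problem for
concepts with \L{}ukasiewicz connectives raised in~\cite{WSPK19}.

\end{document}
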